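\documentclass[a4paper]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{assum}{Assumption}
\newtheorem{defi}{Definition}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathbb X}
\newcommand{\U}{\mathbb U}
\newcommand{\W}{\mathbb W}
\newcommand{\Z}{\mathbb Z}
\newcommand{\D}{\mathbb D}
\newcommand{\E}{\mathrm E}
\newcommand{\nb}{\bar n}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\wcol}{wcol}

\begin{document}

\title{When does plug-and-play control need nonlinear feedback?\\
A sharp threshold and an excluded-minor criterion\\ for size-independent overshoot}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Plug-and-play (PnP) controllers based on robust control invariant sets are decentralized and nonlinear, and their guarantees do not deteriorate with the number $M$ of subsystems. We ask when a linear controller, even a centralized one, can do the same. We consider networks of linear subsystems of bounded dimension, with origin-symmetric polytopic constraints, that pass the local PnP test with uniform margins. Suppose that each invariant set fits in a fraction $\lambda$ of the state constraints and that each subsystem has at most $d\ge2$ predecessors. Then a linear controller with overshoot independent of $M$ is guaranteed to exist if and only if $\lambda^2d\le1$. Above this threshold the best linear overshoot can grow as a power of $M$, and the supremum of the possible exponents is $\frac12-\log(1/\lambda)/\log d$. On the networks giving the lower bound, every stabilizing linear time-invariant controller is destabilized by suitable new couplings of vanishing strength, which the PnP controllers tolerate without redesign. If instead the coupling graphs exclude a fixed minor, as planar graphs do, linear control has size-independent overshoot for every $\lambda<1$ and arbitrary degrees. For graph classes closed under topological minors, this condition is also necessary.
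\end{abstract}

\section{Introduction}

In a large interconnected plant every component has its own limits on states and inputs, and all components may be perturbed at once. A control method is therefore scalable only if the perturbation tolerated by each component stays bounded away from zero as the plant grows. This is a requirement in the maximum norm over subsystems (see, e.g., \cite{KB}). It is not implied by stability or by bounds on the total energy.

Plug-and-play (PnP) design meets this requirement through local tests, in which each subsystem treats the influence of its predecessors as a bounded disturbance. Riverso, Farina and Ferrari-Trecate first implemented the idea with tubes generated by linear gains \cite{RFFlin}. In \cite{RFF} they replaced the gains by nonlinear, positively homogeneous laws associated with the Robust Control Invariant (RCI) sets of Rakovi\'c and Bari\'c \cite{RB}. Their reasons were that the design becomes a Linear Program (LP) and that set-based conditions tend to be less conservative. It is natural to ask whether the nonlinearity is only a convenience. The answer matters beyond PnP design, since quadratic and $H_\infty$ regulators, linear system level synthesis \cite{SLS} and affine disturbance feedback all produce closed-loop responses that are linear or affine.

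For a single plant, the role of nonlinearity in peak-to-peak control was studied in \cite{DS}, and a strict improvement over linear control was exhibited in \cite{Sto}. Dimension-dependent losses of affine policies are known in two-stage robust optimization \cite{BG}, and nonlinear feedback can be indispensable for uncertain plants \cite{SHW}. These results do not concern networks of fixed, exactly known components. For networks, limitations such as those in \cite{TBS} are caused by the localized structure of the controller. On the positive side, the locality of quadratic regulators has been established under subexponential growth of the graph \cite{Shin}, and linear inverses bounded in the maximum norm have been obtained on doubling spaces \cite{Tes}. Neither hypothesis covers all trees. Recent nonlinear PnP schemes \cite{SMF} are certified in the $\ell_2$ norm.

In this paper we compare the decentralized controllers of \cite{RFF} with all linear controllers, with no restriction on order or communication. We assume symmetric constraints, bounded local dimensions and uniform margins in the local tests. First, we find the exact threshold, in terms of the margin and the number of predecessors, above which linear control can fail to scale, together with the exact worst-case exponent of the loss. The failure already occurs in networks of identical subsystems with seven states. Second, we show that it extends to all controllers with size-independent incremental gain, and that for Linear Time-Invariant (LTI) controllers it entails a vanishing stability margin. Third, we prove that it never occurs on graphs excluding a fixed minor, even if they grow exponentially or have unbounded degrees. For graph classes closed under topological minors this gives a necessary and sufficient condition.

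The proofs borrow several ideas from Banach space theory. That a bounded nonlinear right inverse need not have a bounded linear counterpart, even between spaces with maximum norms, is the dual form of a theorem of Bourgain \cite{Bou}. This is the closest mathematical precedent of our lower bound, which also uses random matrices of Kashin's type \cite{Kas}. The positive result on minors combines a change of density, in the spirit of \cite{JJ}, with weak colouring numbers \cite{KY,HOQRS}.

Section \ref{sec:model} describes the networks and states the problem. Section \ref{sec:main} contains the main bounds, and Section \ref{sec:pnp} their consequences for PnP operations. Examples and conclusions follow in Sections \ref{sec:ex} and \ref{sec:con}. The theorems are proved in the appendices.

\medskip
\textbf{Notation.} We write $a:b$ for $\{a,\dots,b\}$, $\oplus$ for the Minkowski sum, $\otimes$ for the Kronecker product and $\E$ for expectation. The symbols $\|\cdot\|_1,\|\cdot\|_2,\|\cdot\|_\infty$ denote the usual vector norms and the matrix norms they induce, and $\|\cdot\|_F$ is the Frobenius norm. A set $\Z$ is symmetric if $\Z=-\Z$.

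\begin{defi}[RCI set]
A set $\Z$ is RCI for $x^+=Ax+Bu+w$, with input set $\U$ and disturbance set $\W$, if for each $x\in\Z$ there is $u\in\U$ such that $Ax+Bu+\W\subseteq\Z$.
\end{defi}

\section{Decentralized control based on RCI sets}\label{sec:model}

A network is a discrete-time system $x^+=Ax+Bu$ composed of the subsystems
\begin{equation}\label{eq:sys}
x_i^+=A_{ii}x_i+B_iu_i+\sum_{j\in\mathcal N_i}A_{ij}x_j,\qquad i\in1:M,
\end{equation}
where $x_i\in\R^{n_i}$, $u_i\in\R^{m_i}$, and $\mathcal N_i=\{j\ne i:A_{ij}\ne0\}$ is the set of predecessors of $i$. Let $\nb=\max_i(n_i+m_i)$. The \emph{coupling graph} $G$ is the undirected graph joining each subsystem to its predecessors.

\begin{assum}\label{ass:sym}
The constraints are $x_i\in\X_i$ and $u_i\in\U_i$, where $\X_i$ and $\U_i$ are symmetric compact convex polytopes with nonempty interior.
\end{assum}

Assumption \ref{ass:sym} is in force throughout. We denote by $\|x\|$ and $\|u\|$ the norms with unit balls $\X=\prod_i\X_i$ and $\U=\prod_i\U_i$, and use the same symbol for the induced matrix norms. The coupling acting on subsystem $i$ ranges in $\W_i=\bigoplus_{j\in\mathcal N_i}A_{ij}\X_j$.

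\begin{defi}\label{def:adm}
Let $\lambda,\omega\in(0,1)$. The network is \emph{$(\lambda,\omega)$-admissible} if, for every $i$, there is a nonempty symmetric polytope $\Z_i\subseteq\lambda\X_i$ that is RCI for $x_i^+=A_{ii}x_i+B_iu_i+w_i$, with input set $\U_i$ and disturbance set $\W_i\oplus\omega\X_i$.
\end{defi}

\begin{rmk}
This is the property certified by Algorithm 1 of \cite{RFF}. That algorithm returns a polytope $\Z_i'$ in the interior of $\X_i$ which is RCI for a neighbourhood of $\W_i$. By convexity, $\Z_i=\frac12\Z_i'\oplus(-\frac12\Z_i')$ satisfies Definition \ref{def:adm} for some $\lambda$ and $\omega$. If only finitely many different local design problems occur in a family of networks, the same $\lambda$ and $\omega$ serve for the whole family.
\end{rmk}

The next result is a quantitative form of the stability argument in \cite{RFF}. From now on $\theta=1-\omega$.

\begin{prop}\label{prop:pnp}
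In a $(\lambda,\omega)$-admissible network one has $\omega\X_i\subseteq\Z_i$. Moreover, there are positively homogeneous maps $\kappa_i$ such that, for $a\ge0$, $\delta\in[0,\omega)$ and $x_i\in a\Z_i$,
\begin{equation}\label{eq:contr}
\kappa_i(x_i)\in a\U_i,\qquad A_{ii}x_i+B_i\kappa_i(x_i)+a(\W_i\oplus\delta\X_i)\subseteq(\theta+\delta)a\Z_i.
\end{equation}
If $\|\Delta\|\le\delta<\omega$, the laws $u_i=\kappa_i(x_i)$ applied to $x^+=(A+\Delta)x+Bu$ give
\begin{equation}\label{eq:pnp}
\max\{\|x(t)\|,\|u(t)\|\}\le\omega^{-1}(\theta+\delta)^t\|x(0)\|.
\end{equation}
\end{prop}

\begin{proof}
Let $\D_i=\W_i\oplus\omega\X_i$. Invariance at the origin gives $u_i$ with $B_iu_i+\D_i\subseteq\Z_i$. By symmetry the same holds for $-u_i$, and hence $\D_i\subseteq\Z_i$.

On the boundary of $\Z_i$ let $\kappa_i$ be an input ensuring invariance, and extend it by positive homogeneity. If $a'\le a$ is the least number with $x_i\in a'\Z_i$, then $A_{ii}x_i+B_i\kappa_i(x_i)+a'\D_i\subseteq a'\Z_i$. Adding $(a-a')\D_i\subseteq(a-a')\Z_i$ gives the same inclusion with $a$ in place of $a'$. Since $\D_i\supseteq\W_i\oplus\delta\X_i\oplus(\omega-\delta)\Z_i$, a comparison of support functions yields \eqref{eq:contr}. Finally, \eqref{eq:pnp} follows by induction, starting from $a=\|x(0)\|/\omega$.
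\end{proof}

\begin{defi}
The \emph{overshoot} of a controller is the least $\gamma$ such that $\max\{\|x(t)\|,\|u(t)\|\}\le\gamma\|x(0)\|$ for all $t\ge0$ and all $x(0)$, dynamic controllers being started from zero. The \emph{linear overshoot} $\Gamma$ of a network is the infimum of the overshoots of all internally stabilizing, centralized, dynamic LTI state-feedback controllers.
\end{defi}

A linear controller respects the constraints from every initial state in $r\X$ exactly when its overshoot is at most $1/r$. By \eqref{eq:pnp}, the static decentralized laws $\kappa_i$ have overshoot at most $1/\omega$ for every $M$. This leads to the following question.

\paragraph{Problem $\mathcal P$:} Determine when $\Gamma$ is bounded independently of $M$ on admissible networks with given $\lambda$, $\omega$ and $\nb$, and how fast it can grow otherwise.

\section{Scalability of linear controllers}\label{sec:main}

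\subsection{Networks with a bounded number of predecessors}

\begin{thm}\label{thm:thr}
Let $\lambda\in(0,1)$, let $d\ge2$ be an integer, and set
\[
\alpha=\max\Big\{0,\ \frac12-\frac{\log(1/\lambda)}{\log d}\Big\}.
\]
\begin{enumerate}
\item[(i)] Every $(\lambda,\omega)$-admissible network with $|\mathcal N_i|\le d$ for all $i$ satisfies
\[
\Gamma\le\sqrt{\nb}\,\omega^{-2}M^{\alpha}.
\]
\item[(ii)] If $0<\alpha'<\alpha$, there are $\omega,c>0$ and a sequence of $(\lambda,\omega)$-admissible networks, with $|\mathcal N_i|\le d$ and $M\to\infty$, such that
\[
\Gamma\ge cM^{\alpha'}.
\]
These networks use finitely many pairs $(A_{ii},B_i)$, all controllable. Their constraints are unit cubes, and the local LP of \cite{RFF} is feasible for every subsystem.
\end{enumerate}
In particular, $\Gamma$ admits a bound depending only on $\lambda,d,\omega,\nb$ if and only if $\lambda^2d\le1$.
\end{thm}

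Parts (i) and (ii) are proved in Appendices \ref{app:up} and \ref{app:low}. In (ii) the subsystems and the constants depend on $\lambda$, $d$ and $\alpha'$, but not on $M$.

\begin{rmk}
The threshold has a simple interpretation. Nonlinear feedback attenuates by $\lambda^L$ the joint effect of the up to $d^L$ subsystems located $L$ links upstream. Replacing a bounded function of $d^L$ variables by a linear one may cost a factor of order $d^{L/2}$. Part (ii) shows that this cost can accumulate along a network of small components, and that centralization does not remove it.
\end{rmk}

\subsection{Networks with an excluded minor}

The loss in Theorem \ref{thm:thr} is not due to a lack of linear stabilizability.

\begin{prop}\label{prop:static}
For every $(\lambda,\omega)$-admissible network there are $K=\diag(K_1,\dots,K_M)$ and $Y=\diag(Y_1,\dots,Y_M)\succ0$ such that
\[
(A+BK)Y(A+BK)^T\preceq(1-\omega/2)^2\,Y.
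\]
\end{prop}

Block-diagonal Lyapunov functions are known to exist under dominance conditions stated in $H_\infty$ norms \cite{SZP}. Here they follow from a set-based test passed by nonlinear laws. Proposition \ref{prop:static} alone says nothing about overshoot, because $Y$ may be badly conditioned. We will combine the responses of many such gains, each tuned to a different weighting of the subsystems. How well this works is governed by the following graph parameter \cite{KY}.

\begin{defi}
Given a linear order of the vertices of $G$, a vertex $v$ is \emph{weakly $t$-reachable} from $i$ if some path from $i$ to $v$ with at most $t$ edges has $v$ as its smallest vertex. The number $\wcol_t(G)$ is the minimum, over all orders, of the largest number of vertices weakly $t$-reachable from one vertex.
\end{defi}

It is proved in \cite{HOQRS} that
\begin{equation}\label{eq:wcol}
\wcol_t(G)\le\binom{t+h-2}{h-2}(h-3)(2t+1)
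\end{equation}
if the complete graph on $h\ge4$ vertices is not a minor of $G$, and that $\wcol_t(G)\le\binom{t+2}{2}(2t+1)$ if $G$ is planar.

\begin{thm}\label{thm:minor}
Every $(\lambda,\omega)$-admissible network with coupling graph $G$ satisfies
\begin{equation}\label{eq:minor}
\Gamma\le\frac{6\,\nb^{5/2}}{\omega^2}\sum_{t\ge0}\sqrt{t+1}\,\wcol_t(G)\,(1-\omega/2)^t.
\end{equation}
In particular, $\Gamma\le C_h\nb^{5/2}\omega^{-h-5/2}$ if $G$ has no complete minor on $h\ge4$ vertices, where $C_h$ depends only on $h$. If $G$ is planar, $\Gamma\le C\nb^{5/2}\omega^{-13/2}$ with an absolute constant $C$.
\end{thm}

Proposition \ref{prop:static} and Theorem \ref{thm:minor} are proved in Appendix \ref{app:minor}. The last two bounds do not involve $M$, $\lambda$ or the degrees.

\begin{rmk}
The linear controllers in Theorems \ref{thm:thr}(i) and \ref{thm:minor} are dynamic, use communication, and are designed from the whole model. We do not claim that they have the PnP property.
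\end{rmk}

\section{Plug-and-play operations}\label{sec:pnp}

\subsection{Plugging in weak couplings}

By Proposition \ref{prop:pnp}, the laws $\kappa_i$ remain stabilizing when new couplings of norm less than $\omega$ are added. On the networks of Theorem \ref{thm:thr}(ii) no LTI controller has a comparable margin. In addition, the lower bound extends to many nonlinear controllers.

\begin{thm}\label{thm:frag}
The networks and the constant $c$ in Theorem \ref{thm:thr}(ii) can be chosen so that the following also hold.
\begin{enumerate}
\item[(i)] For every internally stabilizing LTI controller there is a matrix $\Delta$, with $\|\Delta\|\le c^{-1}M^{-\alpha'}$, such that the closed loop is unstable when $A$ is replaced by $A+\Delta$. The matrix $\Delta$ only gives one predecessor to subsystems that had none.
\item[(ii)] Suppose that a controller of any kind generates bounded trajectories from all initial states near the origin, and that any two of them satisfy
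\[
\|u(t)-u'(t)\|\le\gamma\|x(0)-x'(0)\|\qquad\text{for all }t\ge0.
\]
Then $\gamma\ge cM^{\alpha'}$.
\end{enumerate}
\end{thm}

The proof is in Appendix \ref{app:low}.

\begin{rmk}
These linear plants can thus be made exponentially stable, but not incrementally stable with bounded input sensitivity, uniformly in $M$. Part (ii) covers linear time-varying controllers. It also covers infinite-horizon policies that are affine in past additive disturbances. If such a policy respects the constraints for disturbances in $r\X$, the linear part of its response to one disturbance has overshoot at most $1/r$, whence $r\le c^{-1}M^{-\alpha'}$. The laws $\kappa_i$ tolerate $r=\omega$.
\end{rmk}

\subsection{Classes closed under unplugging and series reduction}

Removing subsystems or links shrinks the sets $\W_i$ and preserves $(\lambda,\omega)$-admissibility, so it is natural to consider graph classes closed under these operations. If the class is also closed under replacing a vertex of degree two by an edge between its neighbours, it is \emph{closed under topological minors}. Examples are forests, planar graphs, and graphs of maximum degree at most three. For such classes the boundedness question in Problem $\mathcal P$ has a complete answer.

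\begin{thm}\label{thm:dich}
Let $\mathcal G$ be a class of finite graphs closed under topological minors. The following are equivalent.
\begin{enumerate}
\item[(a)] For all $\lambda,\omega\in(0,1)$ and all $n$, the linear overshoot is bounded over the $(\lambda,\omega)$-admissible networks with $\nb\le n$ and coupling graph in $\mathcal G$.
\item[(b)] Some complete graph is a minor of no member of $\mathcal G$.
\end{enumerate}
\end{thm}

The proof is in Appendix \ref{app:dich}.

\section{Examples}\label{sec:ex}

\subsection{A network of identical subsystems}

Consider subsystems with state $(e,y)\in\R^3\times\R^4$, input $u\in\R^4$, unit cubes as constraints, and dynamics
\[
e^+=1.01\,e+\tfrac12H^Tu+0.96\,v,\qquad y^+=u,\qquad
H=\begin{bmatrix}1&1&1\\1&-1&-1\\-1&1&-1\\-1&-1&1\end{bmatrix}.
\]
Each entry of $v$ is zero or an entry of the vector $y$ of another subsystem. Thus four actuators regulate three slightly unstable modes, and their action disturbs the successors. Let
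\begin{equation}\label{eq:lift}
\psi(e)=s-\tfrac12\big(\max_rs_r+\min_rs_r\big)\mathbf 1,\qquad s=\tfrac12He.
\end{equation}
This is the min--max centring familiar from pulse-width modulation. Since $H^TH=4I$ and $H^T\mathbf 1=0$, we have $\frac12H^T\psi(e)=e$. Two entries of $s$ differ by at most $2\|e\|_\infty$, so $\|\psi(e)\|_\infty\le\|e\|_\infty$.

The local law $u=-1.01\,\psi(e)$ gives $e^+=0.96\,v$ and $\|y^+\|_\infty\le1.01\|e\|_\infty$. For every size and every wiring, its overshoot is at most $1.01$, and $\|x\|$ is multiplied by at most $0.9696$ every two steps.

Now use the layered wiring of Appendix \ref{app:low}, with $L$ layers and no relays. There are $M=4^L-3^L$ subsystems, each with at most three predecessors and four successors. In \eqref{eq:low} one has $\rho=\frac32\cdot\frac{0.96}{1.01}>\sqrt2$, and therefore
\[
\Gamma\ge0.01\,M^{1/4}.
\]
The separation is asymptotic, and we have not optimized the constant.

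\subsection{Arrays of masses and power networks}

The rectangular array of masses and the power networks simulated in \cite{RFF} have planar coupling graphs. Suppose such systems are enlarged while keeping planarity, symmetric constraints, bounded local dimensions and a fixed margin $\omega$. By Theorem \ref{thm:minor}, they admit linear controllers with size-independent overshoot. The same holds for radial networks with arbitrary branching.

\section{Conclusions}\label{sec:con}

The nonlinear laws of PnP design based on RCI sets can provide size-independent guarantees that no linear controller provides. Under symmetric constraints and uniform local bounds, we have located this phenomenon in two ways. In terms of local parameters, it can occur exactly when $\lambda^2d>1$. Among graph classes closed under topological minors, it can occur exactly when no minor is excluded. We leave open the characterization for classes closed only under unplugging, and the existence of a local design procedure for the controllers of Theorem \ref{thm:minor}.

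\appendix

\section{Proof of Theorem \ref{thm:thr}(i)}\label{app:up}

We use John's theorem \cite{Ball} in the following form. If $\X\subset\R^n$ is a symmetric convex body, then in suitable linear coordinates there is a symmetric, finitely supported random vector $\xi\in\X$ with $\E\xi\xi^T=I$, and
\begin{equation}\label{eq:john}
\{\|x\|_2\le1\}\subseteq\X\subseteq\{\|x\|_2\le\sqrt n\}.
\end{equation}
In Appendices \ref{app:up} and \ref{app:minor} we adopt such coordinates for every $\X_i$ and $\U_i$. This does not change $\Gamma$.

A \emph{linear response} is a finite or infinite sequence of matrices satisfying
\[
\Phi_x(0)=I,\qquad\Phi_x(t+1)=A\Phi_x(t)+B\Phi_u(t).
\]
It can be realized by feedback through the standard structure of \cite{SLS}.

\begin{lem}\label{lem:real}
If a linear response satisfies $\|\Phi_x(t)\|,\|\Phi_u(t)\|\le\gamma$ for $t<T$, and $\|\Phi_x(T)\|<1$, then $\Gamma\le\gamma$.
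\end{lem}

\begin{proof}
Use the controller
\[
\nu(t)=x(t)-\sum_{s=1}^{T-1}\Phi_x(s)\nu(t-s),\qquad u(t)=\sum_{s=0}^{T-1}\Phi_u(s)\nu(t-s).
\]
Substitution in the dynamics gives $\nu(t+1)=\Phi_x(T)\nu(t+1-T)$, so the loop is internally stable. With zero initial memory and $0\le s<T$, one has $x(kT+s)=\Phi_x(s)\Phi_x(T)^kx(0)$ and $u(kT+s)=\Phi_u(s)\Phi_x(T)^kx(0)$.
\end{proof}

\paragraph{Step 1} Decompose a nonlinear trajectory according to the number of links crossed.

For $\xi\in\X$ set $x^{-1}\equiv0$, $x^0(0)=\xi$, and $x^L(0)=0$ for $L\ge1$. For $L\ge0$ define
\[
u_i^L=\kappa_i(x_i^L),\qquad (x_i^L)^+=A_{ii}x_i^L+B_iu_i^L+\sum_{j\in\mathcal N_i}A_{ij}x_j^{L-1}.
\]
Then $x^L(t)$ and $u^L(t)$ vanish for $L>t$, and $\sum_L(x^L,u^L)$ is a trajectory of \eqref{eq:sys} starting from $\xi$. We claim that
\begin{equation}\label{eq:gen}
x_i^L(t)\in a\Z_i,\qquad u_i^L(t)\in a\U_i,\qquad\text{where }a=\omega^{-1}\lambda^L\theta^t.
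\end{equation}
This holds at $t=0$ by Proposition \ref{prop:pnp}. If it holds at time $t$ for all $L$, then $x_j^{L-1}(t)\in(a/\lambda)\Z_j\subseteq a\X_j$. The coupling term therefore lies in $a\W_i$, and \eqref{eq:contr} gives the claim at time $t+1$.

Let $P_0(i)=\{i\}$ and $P_L(i)=\bigcup_{j\in\mathcal N_i}P_{L-1}(j)$. By induction, $(x_i^L,u_i^L)$ depends only on the $\xi_j$ with $j\in P_L(i)$. Also $|P_L(i)|\le\min\{d^L,M\}$.

\paragraph{Step 2} Linearize by averaging.

Let the $\xi_j$ be independent copies of the random vectors associated with the sets $\X_j$, and define
\[
\Phi_x(t)=\sum_{L\le t}\E[x^L(t)\xi^T],\qquad\Phi_u(t)=\sum_{L\le t}\E[u^L(t)\xi^T].
\]
This is a linear response, because $\E\xi\xi^T=I$ and the plant is linear. Fix $\bar x\in\X$. By independence and symmetry,
\[
\E[x_i^L(t)\,\xi^T\bar x]=\E\Big[x_i^L(t)\sum_{j\in P_L(i)}\xi_j^T\bar x_j\Big].
\]
The inner sum has second moment $\sum_{j\in P_L(i)}\|\bar x_j\|_2^2\le\nb|P_L(i)|$. The same applies to $u_i^L$, so \eqref{eq:gen} gives
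\[
\|\Phi_x(t)\|,\ \|\Phi_u(t)\|\le\frac{\sqrt{\nb}}{\omega}\,\theta^t\sum_{L\le t}\lambda^L\sqrt{\min\{d^L,M\}}.
\]
Each summand is at most $M^\alpha$. Indeed, if $\lambda\sqrt d\le1$ it is at most $1$. Otherwise, as a function of real $L$, it is largest at $L=\log_dM$, where it equals $M^\alpha$. Finally, $(t+1)\theta^t\le\sum_{s\le t}\theta^s\le1/\omega$ and $(t+1)\theta^t\to0$. Lemma \ref{lem:real} concludes the proof. \hfill$\square$

\section{Proofs of Theorems \ref{thm:thr}(ii) and \ref{thm:frag}}\label{app:low}

Fix $z>1$ and $g>0$ with $zg<\lambda$. Let $Q\in\R^{q\times m}$ satisfy
\begin{equation}\label{eq:cover}
Q[-1,1]^m\supseteq[-1,1]^q.
\end{equation}
A \emph{cell} with matrix $Q$ is the subsystem
\begin{equation}\label{eq:cell}
e^+=ze+Qu+gv,\qquad y^+=u,
\end{equation}
with state $(e,y)\in\R^q\times\R^m$ and unit cubes as constraints. Each entry of $v$ is zero or an entry of the vector $y$ of another cell. A cell with $Q=I$ is called a \emph{relay}.

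\begin{lem}\label{lem:cell}
Every network of cells is $(\lambda,\omega)$-admissible with $\omega=(\lambda-zg)/(1+z)$. Each cell is controllable, and the LP of \cite{RFF} is feasible for it with horizon $k_i=2$.
\end{lem}

\begin{proof}
The box $\Z^0=\{\|e\|_\infty\le g+\omega,\ \|y\|_\infty\le\omega\}$ contains $\W_i\oplus\omega\X_i$. Let $\Z_i=\{\|e\|_\infty\le g+\omega,\ \|y\|_\infty\le\lambda\}$. Since $z(g+\omega)+\omega=\lambda$, we have $\Z_i\subseteq\lambda\X_i$. For $(e,y)\in\Z_i$, use \eqref{eq:cover} to choose $u$ with $Qu=-ze$ and $\|u\|_\infty\le z(g+\omega)<1$. The undisturbed successor is $(0,u)$, and $(0,u)+\Z^0\subseteq\Z_i$.

The matrix $[B_i,\ A_{ii}B_i]=\left[\begin{smallmatrix}Q&zQ\\I&0\end{smallmatrix}\right]$ has full row rank. In the LP, take $\Z^0$ as the initial set and apply to each of its vertices the input above, followed by zero. Every vertex reaches the origin in two steps. The Minkowski sums of the resulting state and input polytopes lie in $\lambda\X_i$ and $\lambda\U_i$. Hence the LP is feasible with $\alpha_i=0$, in the notation of \cite{RFF}.
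\end{proof}

We say that $H\in\{\pm1\}^{m\times q}$, with $m>q$, \emph{has constant $\chi>0$} if $Q=\frac{q}{\chi m}H^T$ satisfies \eqref{eq:cover}. By \eqref{eq:lift}, the $4\times3$ matrix of Section \ref{sec:ex} has constant $3/2$. The next fact is classical in the theory of Euclidean sections of $\ell_1^m$.

\begin{lem}\label{lem:kashin}
For every $q$ there is $H\in\{\pm1\}^{400q\times q}$ with constant $\sqrt q/3$.
\end{lem}

\begin{proof}
Let the $m=400q$ rows $h_r^T$ be independent uniform sign vectors. For $\|a\|_2=1$, the variable $h_r^Ta$ has second moment $1$ and fourth moment at most $3$. H\"older's inequality gives $\E|h_r^Ta|\ge3^{-1/2}$. By symmetrization and the contraction principle \cite[Lemma 6.3 and Theorem 4.12]{LT}, with independent signs $\epsilon_r$,
\[
\E\sup_{\|a\|_2=1}\Big|\frac1m\|Ha\|_1-\E|h_1^Ta|\Big|\le\frac4m\,\E\Big\|\sum_r\epsilon_rh_r\Big\|_2\le4\sqrt{q/m}=\frac15.
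\]
Hence some $H$ satisfies $\|Ha\|_1/m\ge\|a\|_2/3$ for all $a$. With $\chi=\sqrt q/3$ this gives $\|Q^Ta\|_1\ge\sqrt q\|a\|_2\ge\|a\|_1$, which is \eqref{eq:cover} written with support functions.
\end{proof}

\begin{lem}\label{lem:tensor}
If $H$ has constant $\chi$ and $Q^{\otimes L}F=I$, then $\|F\|_\infty\ge\chi^L$.
\end{lem}

\begin{proof}
All entries of $Q^{\otimes L}$ have modulus $(q/(\chi m))^L$, and $F$ has $m^L$ rows. Therefore
\[
q^L=\tr(Q^{\otimes L}F)\le\Big(\frac q{\chi m}\Big)^Lm^L\|F\|_\infty.\qedhere
\]
\end{proof}

\paragraph{Step 1} Construct the networks.

Fix $H$ with constant $\chi$, the corresponding $Q$, and integers $k\ge1$ and $L\ge2$. Let $I_\ell=(1:m)^\ell\times(1:q)^{L-\ell}$. Layer $\ell\in1:L$ contains one \emph{core cell} with matrix $Q$ for each pair of words
\[
(a,b)\in(1:m)^{\ell-1}\times(1:q)^{L-\ell}.
\]
The entries of its vectors $e$ and $v$ are labelled $(a,s,b)\in I_{\ell-1}$, for $s\in1:q$. The entries of $u$ and $y$ are labelled $(a,r,b)\in I_\ell$, for $r\in1:m$. There are $(m^L-q^L)/(m-q)\le m^L$ core cells.

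In layer $1$ set $v=0$. For $\ell<L$, connect each entry of $y$ in layer $\ell$ to the entry of $v$ with the same label in layer $\ell+1$, by a \emph{wire} of $k$ links. This means that the signal passes in series through $k-1$ relays. A relay may be shared by several wires, each using its own coordinate. Put
\[
\rho=\chi\,(g/z)^k.
\]

\paragraph{Step 2} Derive an identity valid for every controller.

Consider a bounded trajectory whose initial state is zero except for the $e$-entries of layer $1$, which form a vector $\xi\in\R^{I_0}$. For a bounded sequence write $\hat f=\sum_{t\ge0}z^{-t}f(t)$. Multiplying \eqref{eq:cell} by $z^{-t}$ and summing over $t$ gives
\[
Q\hat u=-ze(0)-g\hat v,\qquad\hat y=\hat u/z.
\]
Thus each link contributes a factor $-g/z$. Let $u^\ell\in\R^{I_\ell}$ collect the inputs of layer $\ell$, and let $Q_\ell$ apply $Q$ to the $\ell$-th tensor factor. Then $Q_1\hat u^1=-z\xi$, and $Q_\ell\hat u^\ell=(-g/z)^k\hat u^{\ell-1}$ for $\ell\ge2$. Since $Q_1\cdots Q_L=Q^{\otimes L}$,
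\begin{equation}\label{eq:id}
Q^{\otimes L}\hat u^L=-z(-g/z)^{k(L-1)}\xi.
\end{equation}

\paragraph{Step 3} Bound the incremental gain.

For a controller as in Theorem \ref{thm:frag}(ii), the map $\xi\mapsto\hat u^L$ is Lipschitz near the origin, with constant $\gamma z/(z-1)$ in the maximum norms. By Rademacher's theorem it is differentiable at some point, and its derivative there has at most that norm. Differentiating \eqref{eq:id} and using Lemma \ref{lem:tensor} gives
\[
\frac{\gamma z}{z-1}\ge z\chi^L(g/z)^{k(L-1)}\ge z\rho^L.
\]
A linear controller with overshoot $\gamma$ satisfies the same hypotheses. Hence
\begin{equation}\label{eq:low}
\gamma\ge(z-1)\rho^L\qquad\text{and}\qquad\Gamma\ge(z-1)\rho^L.
\end{equation}

\paragraph{Step 4} Find a destabilizing coupling.

Let $A_c$ be the closed-loop matrix of a stabilizing LTI controller. Let $J$ inject $\R^{I_0}$ into the $e$-entries of layer $1$, and let $C$ read the $y$-entries of layer $L$. The matrix $F=C(zI-A_c)^{-1}J$ maps $\xi$ to $\hat u^L/z^2$. By \eqref{eq:id} and Lemma \ref{lem:tensor}, $\|F\|_\infty\ge\rho^L/z$.

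Choose a row $C_r$ of $C$ and a sign vector $\sigma$ with $C_r(zI-A_c)^{-1}J\sigma=\|F\|_\infty$. Then $(zI-A_c)^{-1}J\sigma$ is an eigenvector of
\[
A_c+J\sigma C_r/\|F\|_\infty
\]
with eigenvalue $z>1$. The added term is a perturbation $\Delta$ of $A$ with $\|\Delta\|\le z\rho^{-L}$. It makes one cell of layer $L$ a predecessor of the cells of layer $1$.

\paragraph{Step 5} Choose the parameters.

Given $\alpha'<\alpha$, take $z>1$ and $g<\lambda/z$ with $g/z$ so close to $\lambda$ that $\log(\sqrt d\,g/z)>\alpha'\log d$. Let $q=d^k$ and take $H$ from Lemma \ref{lem:kashin}.

The $q$ wires entering a core cell come from $q$ distinct core cells. Route them along a complete $d$-ary tree of depth $k$, whose leaves are the senders, whose root is the receiver, and whose other vertices are relays. Every cell then has at most $d$ predecessors, there are $k$ types of cell, and $M\le qm^L$. For $k$ sufficiently large,
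\[
\frac{\log\rho}{\log m}=\frac{k\log(\sqrt d\,g/z)-\log3}{k\log d+\log400}\ge\alpha'.
\]
Fix such a $k$. Then $\rho^L\ge(M/q)^{\alpha'}$ for all $L$. Lemma \ref{lem:cell} and Steps 3 and 4 prove both theorems, with $c=q^{-\alpha'}\min\{z-1,1/z\}$. \hfill$\square$

\section{Proofs of Proposition \ref{prop:static} and Theorem \ref{thm:minor}}\label{app:minor}

We use the coordinates \eqref{eq:john} and set $\eta=1-\omega/2$ and $C_0=6\nb^{3/2}/\omega^2$. The first lemma contains Proposition \ref{prop:static}.

\begin{lem}\label{lem:gauss}
Let the network be $(\lambda,\omega)$-admissible, and let $\mu\in\R^M$ be a probability vector. There are block-diagonal matrices $K$ and $Y\succ0$ such that $(A+BK)Y(A+BK)^T\preceq\eta^2Y$ and
\begin{equation}\label{eq:budget}
\sum_j\Big(\tr Y_j^{-1}+\mu_j^2\tr(\bar K_jY_j\bar K_j^T)\Big)\le C_0,\qquad\text{where }\bar K_j=\begin{bmatrix}I\\K_j\end{bmatrix}.
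\end{equation}
\end{lem}

\begin{proof}
Define matrices $N_j$ by $Ax+Bu=\sum_jN_j(x_j,u_j)$. Consider families $V=(V_j)$ of positive semidefinite matrices of order $n_j+m_j$ whose upper left $n_j\times n_j$ blocks $Y_j$ are positive definite. On this convex set, the maps
\[
\mathcal E(V)=\sum_jN_jV_jN_j^T-\eta^2\diag(Y_j),\qquad\varphi(V)=\sum_j\big(\tr Y_j^{-1}+\mu_j^2\tr V_j\big)
\]
are linear and convex, respectively. It suffices to find $V$ with $\mathcal E(V)\prec0$ and $\varphi(V)<C_0$. Indeed, if $K_jY_j$ denotes the lower left block of $V_j$, then $V_j\succeq\bar K_jY_j\bar K_j^T$, and
\[
(A+BK)Y(A+BK)^T=\sum_jN_j\bar K_jY_j\bar K_j^TN_j^T.
\]

\emph{Separation.} Suppose there is no such $V$. The convex set of pairs $(P,s)$ with $P\succeq\mathcal E(V)$ and $s\ge\varphi(V)$ for some $V$ is then disjoint from the open convex set $\{P\prec0,\ s<C_0\}$. Hence there are $S\succeq0$ and $\tau\in\{0,1\}$, not both zero, such that
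\begin{equation}\label{eq:sep}
\tr(S\mathcal E(V))+\tau\varphi(V)\ge\tau C_0\qquad\text{for all }V.
\end{equation}

Let $p$ be a centred Gaussian vector with covariance $S$. Let $\nu_j\in\R^{n_j+m_j}$ be standard Gaussian vectors, independent of each other and of $p$. Put
\[
(a_j,b_j)=N_j^Tp+\tau\mu_j\nu_j\in\R^{n_j}\times\R^{m_j}.
\]
By Gaussian regression there is $K_j$ such that $\zeta_j=a_j+K_j^Tb_j$ is independent of $b_j$. The covariance of $\zeta_j$ is
\[
R_j=\bar K_j^T\big(N_j^TSN_j+\tau\mu_j^2I\big)\bar K_j.
\]
Set $D_j=R_j-\eta^2S_{jj}$. Substituting $V_j=\bar K_jY_j\bar K_j^T$ in \eqref{eq:sep} gives
\[
\sum_j\big(\tr(D_jY_j)+\tau\tr Y_j^{-1}\big)\ge\tau C_0\qquad\text{for all }Y_j\succ0.
\]
The left side is bounded below only if $D_j\succeq0$ for all $j$. Taking its infimum, we obtain
\begin{equation}\label{eq:dual}
\eta^2S_{jj}\preceq R_j,\qquad0\preceq D_j\preceq R_j,\qquad 2\sum_j\tr D_j^{1/2}\ge C_0\ \text{ if }\tau=1.
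\end{equation}

\emph{Gaussian widths.} For $P\succeq0$, let $w_j(P)=\E\max_{x\in\Z_j}\zeta^Tx$, where $\zeta$ is centred Gaussian with covariance $P$. Then $w_j(s^2P)=sw_j(P)$ for $s\ge0$. Adding an independent centred Gaussian and using Jensen's inequality shows that $w_j$ is monotone in $P$. Moreover, $\Z_j$ contains the Euclidean ball of radius $\omega$. Using $\|\zeta\|_2\ge\|\zeta\|_1/\sqrt{n_j}$ in an eigenbasis of $P$, we get
\begin{equation}\label{eq:width}
w_j(P)\ge\omega\,\E\|\zeta\|_2\ge\frac{\omega}{\sqrt{2\nb}}\tr P^{1/2}.
\end{equation}

\emph{Use of invariance.} Let $x_j$ be a vertex of $\Z_j$ maximizing $\zeta_j^Tx$, with ties broken in a fixed order, and let $u_j=\kappa_j(x_j)$. The pair $(x_j,u_j)$ is a function of $\zeta_j$ alone, so it is independent of $b_j$. Therefore
\[
\E[a_j^Tx_j+b_j^Tu_j]=\E[\zeta_j^Tx_j]+\E[b_j^T(u_j-K_jx_j)]=w_j(R_j).
\]
On the other hand,
\[
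\sum_j(a_j^Tx_j+b_j^Tu_j)=p^T(Ax+Bu)+\tau\sum_j\mu_j\nu_j^T(x_j,u_j).
\]
By \eqref{eq:contr}, the $i$-th block of $Ax+Bu$ lies in $\theta\Z_i$. By \eqref{eq:john}, $\|(x_j,u_j)\|_2\le\sqrt{\nb}$, and also $\E\|\nu_j\|_2\le\sqrt{\nb}$. Taking expectations and using \eqref{eq:dual},
\[
\sum_jw_j(R_j)\le\theta\sum_jw_j(S_{jj})+\tau\nb\le\frac\theta\eta\sum_jw_j(R_j)+\tau\nb.
\]
Since $1-\theta/\eta\ge\omega/2$, it follows that $\sum_jw_j(R_j)\le2\tau\nb/\omega$.

If $\tau=0$, then \eqref{eq:width} and \eqref{eq:dual} give $S_{jj}=0$ for all $j$. Thus $S=0$, a contradiction. If $\tau=1$, they give
\[
C_0\le2\sum_j\tr D_j^{1/2}\le\frac{2\sqrt{2\nb}}\omega\sum_jw_j(R_j)\le\frac{4\sqrt2\,\nb^{3/2}}{\omega^2}<C_0,
\]
again a contradiction.
\end{proof}

The second lemma converts a Euclidean bound into a bound on sums of block norms. It is the only place where the structure of the graph is used.

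\begin{lem}\label{lem:hub}
Let $F$ be a block matrix with square diagonal blocks of order at most $\nb$, such that $F_{ij}=0$ whenever $i\ne j$ are not adjacent in $G$. For all $t\ge0$ and all nonnegative $f,f'\in\R^M$,
\[
\sum_{i,j}f_i\,\|(F^t)_{ij}\|_2\,f'_j\le2\sqrt{(t+1)\nb}\ \wcol_t(G)\,\|F\|_2^t\,\|f\|_2\|f'\|_2.
\]
\end{lem}

\begin{proof}
The case $t=0$ is the Cauchy--Schwarz inequality. For $t\ge1$, number the vertices in an order attaining $\wcol_t(G)$. Let $P_v$ be the coordinate projection on the blocks with index at least $v$, with $P_{M+1}=0$. Then
\[
F^t=\sum_vT_v,\qquad T_v=(P_vFP_v)^t-(P_{v+1}FP_{v+1})^t.
\]
The block $(T_v)_{ij}$ is the sum of the products $F_{i_0i_1}\cdots F_{i_{t-1}i_t}$ over the sequences from $i_0=i$ to $i_t=j$ whose smallest element is $v$. Grouping the sequences by the first occurrence of $v$ gives
\[
T_v=\sum_{s=0}^t(P_{v+1}F)^s(P_v-P_{v+1})(FP_v)^{t-s}.
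\]
Hence $T_v$ has rank at most $(t+1)\nb$. Its definition gives $\|T_v\|_2\le2\|F\|_2^t$, so
\[
\|T_v\|_F\le2\sqrt{(t+1)\nb}\,\|F\|_2^t.
\]

Let $\mathcal C_v$ be the set of vertices from which $v$ is weakly $t$-reachable. A sequence with nonzero product is a walk in $G$, possibly with pauses. Thus $(T_v)_{ij}=0$ unless $i,j\in\mathcal C_v$, and
\[
\sum_{i,j}f_i\|(F^t)_{ij}\|_2f'_j\le\sum_v\|T_v\|_F\,\|f|_{\mathcal C_v}\|_2\,\|f'|_{\mathcal C_v}\|_2.
\]
Each vertex belongs to at most $\wcol_t(G)$ of the sets $\mathcal C_v$. The Cauchy--Schwarz inequality in $v$ completes the proof.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:minor}.} Put
\[
\gamma_0=C_0\sqrt{\nb}\sum_{t\ge0}\sqrt{t+1}\,\wcol_t(G)\,\eta^t.
\]
Fix $\gamma>\gamma_0$ and an integer $T>\sqrt{\nb}M\gamma$. For a linear response $\Phi$ on $0:T$, let $\Psi_{ij}(t)$ be the matrix obtained by stacking the $(i,j)$ blocks of $\Phi_x(t)$ and $\Phi_u(t)$. Define
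\[
r_i(\Phi)=\sum_{t=0}^T\sum_j\|\Psi_{ij}(t)\|_2.
\]

\paragraph{Step 1} Control a prescribed average of the $r_i$.

Given a probability vector $\mu$, take $K$ and $Y$ from Lemma \ref{lem:gauss}. The matrix $F=Y^{-1/2}(A+BK)Y^{1/2}$ has the sparsity required in Lemma \ref{lem:hub}, and $\|F\|_2\le\eta$. The response of $u=Kx$ is
\[
\Psi_{ij}(t)=\bar K_iY_i^{1/2}(F^t)_{ij}Y_j^{-1/2}.
\]
Let $f_i=\mu_i\|\bar K_iY_i^{1/2}\|_F$ and $f'_j=\|Y_j^{-1/2}\|_F$. By \eqref{eq:budget}, $2\|f\|_2\|f'\|_2\le\|f\|_2^2+\|f'\|_2^2\le C_0$. Lemma \ref{lem:hub}, summed over $t$, gives
\[
\sum_i\mu_ir_i(\Phi)\le\gamma_0.
\]

\paragraph{Step 2} Control all the $r_i$ at once.

Linear responses form an affine space and each $r_i$ is convex. Hence the set of vectors in $\R^M$ that dominate $(r_i(\Phi))_i$ for some $\Phi$ is convex. Suppose it were disjoint from the open set $\{r:r_i<\gamma\text{ for all }i\}$. Separation would give a probability vector $\mu$ with $\sum_i\mu_ir_i(\Phi)\ge\gamma$ for every $\Phi$, contradicting Step 1. Therefore some linear response has $r_i(\Phi)<\gamma$ for all $i$.

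\paragraph{Step 3} Realize this response.

By \eqref{eq:john}, both $\|\Phi_x(t)\|$ and $\|\Phi_u(t)\|$ are at most $\sqrt{\nb}\max_i\sum_j\|\Psi_{ij}(t)\|_2$. They are thus bounded by $\sqrt{\nb}\gamma$, and
\[
\sum_{t=0}^T\|\Phi_x(t)\|\le\sqrt{\nb}M\gamma<T.
\]
So $\|\Phi_x(t)\|<1$ for some $t\le T$, and Lemma \ref{lem:real} gives $\Gamma\le\sqrt{\nb}\gamma$. Letting $\gamma\downarrow\gamma_0$ proves \eqref{eq:minor}.

The last two assertions follow from \eqref{eq:wcol}, its planar version, and the estimate $\sum_t(t+1)^a\eta^t=O_a(\omega^{-a-1})$ for $a\ge0$. \hfill$\square$

\section{Proof of Theorem \ref{thm:dich}}\label{app:dich}

Theorem \ref{thm:minor} shows that (b) implies (a).

If (b) fails, every graph is a minor of a member of $\mathcal G$. A minor of maximum degree at most three is also a topological minor \cite[Section 1.7]{Die}. Hence $\mathcal G$ contains all graphs of maximum degree at most three, and it suffices to violate (a) on these.

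Use the construction of Appendix \ref{app:low} with the $4\times3$ matrix $H$ and $k=4$. Route the wires as follows.
\begin{itemize}
\item The four wires leaving a core cell pass through two relays, each carrying two wires.
\item Of the three wires entering a core cell, two pass through one relay and the third through a second relay. These two relays feed a third one, which carries all three wires to the core cell.
\end{itemize}
Every wire has four links and every cell has at most three neighbours.

Take $z=1.01$, $g=0.96$ and $\lambda=0.99$. By Lemma \ref{lem:cell} the networks are $(\lambda,\omega)$-admissible with a fixed $\omega$, and $\nb=11$. Since $\rho=\frac32(0.96/1.01)^4>1.2$, inequality \eqref{eq:low} shows that $\Gamma\to\infty$ as $L\to\infty$. \hfill$\square$

\end{document}
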